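\documentclass[journal,onecolumn,letterpaper,11pt]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\Exp}{{\sf E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\bH}{{\sf H}}
\newcommand{\cC}{\mathscr{C}}
\newcommand{\cL}{\mathscr{L}}
\newcommand{\ccD}{\mathscr{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\hyptest}{\underset{\bH_0}{\overset{\bH_1}{\gtreqqless}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Proof of the Joint Detection/Estimation Optimality of GLR-Type Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many applications require a decision between two hypotheses together with an estimate of the parameters of the selected one. Moustakides identified the scheme that minimizes the average cost under one hypothesis subject to a bound on the average cost under the other, and showed that the GLR test is optimum in this sense for finite samples. We derive both results from one pointwise inequality, integrated once. The decision and the estimate are treated as a single output, so that the classical Neyman-Pearson comparison replaces the successive optimization of estimator and detector. In a separate and also elementary argument we construct the threshold that the general theorem takes for granted, and we find the upper end of the range of admissible levels, which was left open.
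\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{radar} that reports a target is expected to locate it, and an algorithm that reports a change in a record is expected to date it. In such problems detection and estimation should be judged by a common criterion. A Bayesian criterion was studied by Middleton and Esposito \cite{ME}, and a min-max criterion with a false alarm constraint by Bayg\"un and Hero \cite{BH}. Moustakides \cite{M} proposed to minimize the Bayesian cost under the alternative while bounding the Bayesian cost under the null hypothesis. His main result \cite[Theorem~2]{M} describes the optimum scheme for arbitrary costs. Its companion \cite[Theorem~1]{M} shows that for zero-one costs this scheme is a weighted Generalized Likelihood Ratio (GLR) test. Later formulations can be found in \cite{MJTW} and in the survey \cite{RZ}.

Our aim is to prove these two theorems as simply as possible. Two questions are involved, and we first recall what is available for each.

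\textit{\underline{Optimality for a given threshold}:} The shortest earlier proof of the general theorem known to us is the one in \cite{M}. It bounds a Lagrangian over the randomized estimators, bounds the result over the randomized detectors, and determines when each bound is attained. The GLR test receives a computation of its own. We use instead the direct comparison of a candidate with a competitor, which is due to Neyman and Pearson \cite{NP} and which Everett \cite{E} formulated for arbitrary sets of strategies. We apply it to the pair formed by the decision and the estimate, regarded as one action in the manner of Wald \cite{W}. Both ideas are classical; the saving comes from using them together.

\textit{\underline{Existence of the threshold}:} In ordinary testing the threshold is a quantile of the likelihood ratio \cite[Theorem~3.2.1]{LR}, and the same choice works for the GLR test. For general costs the estimators themselves vary with the threshold, and \cite{M} does not show that the constraint can be met with equality. For finitely many actions and any finite number of constraints, Chzhen, Hebiri and Taturyan \cite[Lemma~2.1]{CHT} obtain an optimum rule and its multipliers from the Banach-Alaoglu theorem and Lagrange duality. With one constraint, monotonicity can replace both tools and a continuum of actions can be allowed. Here we borrow an idea that Beutler and Ross \cite{BR} used for controlled Markov chains, namely to mix two rules taken from either side of a critical multiplier.

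The proofs of the two theorems of \cite{M} are complete before Subsection~\ref{sec:threshold}, where the additional material begins. We rely only on basic facts of integration.

\section{Detection and Estimation as a Single Decision}
Under hypothesis $\bH_i$, $i=0,1$, the data $X\in\Real^N$ have pdf $f_i(X|\theta_i)$. The parameter $\theta_i$ has a known prior $\pi_i$, which may contain point masses, on a Borel subset $\Theta_i$ of a Euclidean space. We write $f_i(X)$ for the marginal pdf. All given functions are Borel measurable.

\subsection{Structures and Their Costs}
A \textit{detection/estimation structure} $\cD$ selects $\bH_j$ with probability $\delta_j(X)$ and then draws an estimate $U\in\Theta_j$ from a distribution $q_j(\cdot|X)$. Its output is therefore a random element $A=(j,U)$ of
\[
\cA=(\{0\}\times\Theta_0)\cup(\{1\}\times\Theta_1).
\]
Let $C_{ji}(U,\theta_i)\ge0$ be the cost of this output when $\bH_i$ and $\theta_i$ are true\footnote{Nonnegativity guarantees that all integrals exist in $[0,\infty]$, and we set $0\cdot\infty=0$. The proofs of Lemma~\ref{lem} and Theorem~\ref{th:gen} apply unchanged to signed costs when the integrals in \eqref{eq:cost} converge absolutely.}. For $a=(j,U)$ put
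\[
r_i(a,X)=\ccD_{ji}(U,X)=\int C_{ji}(U,\theta_i)f_i(X|\theta_i)\,\pi_i(d\theta_i).
\]
If $\Exp_X$ denotes the average over the randomization for fixed data, the average cost under $\bH_i$ is
\begin{equation}
\cC_i(\cD)=\int\Exp_X[r_i(A,X)]\,dX.
\label{eq:cost}
\end{equation}

\subsection{Constrained Optimization Problem}
For a finite level $\alpha$, the problem posed in \cite{M} is
\begin{equation}
\text{minimize}~\cC_1(\cD)~\text{over all}~\cD~\text{with}~\cC_0(\cD)\le\alpha.
\label{eq:problem}
\end{equation}
For $\lambda\ge0$ let $\ell_\lambda=r_1+\lambda r_0$. We call $\cD$ a \textit{$\lambda$-structure} if, for almost every $X$, its output minimizes $\ell_\lambda(\cdot,X)$ over $\cA$ with probability one. The next lemma is the entire optimality argument.

\begin{lemma}\label{lem}
A $\lambda$-structure $\cD^*$ with $\cC_0(\cD^*)=\alpha$ solves \eqref{eq:problem}.
\end{lemma}

\begin{IEEEproof}
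Apply $\cD^*$ and any structure $\cD$ to the same data, with independent randomizations. Their outputs $A^*$ and $A$ satisfy $\ell_\lambda(A^*,X)\le\ell_\lambda(A,X)$. Integrating as in \eqref{eq:cost} gives
\begin{equation}
\cC_1(\cD^*)+\lambda\cC_0(\cD^*)\le\cC_1(\cD)+\lambda\cC_0(\cD).
\label{eq:compare}
\end{equation}
If $\cC_0(\cD)\le\alpha=\cC_0(\cD^*)$, it follows that $\cC_1(\cD^*)\le\cC_1(\cD)$.
\end{IEEEproof}

\textit{Remark 1:} Inequality \eqref{eq:compare} holds for every $\lambda$-structure $\cD^*$, whatever its level. If its two sides are finite and equal, the nonnegative difference $\ell_\lambda(A,X)-\ell_\lambda(A^*,X)$ has integral zero, so $\cD$ is a $\lambda$-structure too.

\subsection{The GLR Test}
Let $\Theta_i=\{1,\ldots,L_i\}$, with prior probabilities $\pi_{il}$ and pdfs $f_{il}(X)$. Let the cost be 0 when the decision and the estimate are both right, and 1 otherwise. Then $\cC_i$ is the probability of a detection/estimation error under $\bH_i$. Define
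\[
g_i(X)=\max_{1\le l\le L_i}\pi_{il}f_{il}(X),\qquad \alpha_{\min}=1-\int g_0(X)\,dX.
\]

\begin{theorem}[{\cite[Theorem~1]{M}}]\label{th:glr}
Let $\alpha_{\min}<\alpha<1$ and consider the following structure.

Step 1: Decide according to
\begin{equation}
g_1(X)\hyptest\lambda g_0(X),
\label{eq:glr}
\end{equation}
selecting $\bH_1$ with probability $\gamma$ in case of equality.

Step 2: Having selected $\bH_j$, report an index $l$ that maximizes $\pi_{jl}f_{jl}(X)$, with ties resolved in any way.

There exist $\lambda\ge0$ and $\gamma\in[0,1]$ for which $\cC_0=\alpha$, and for every such choice the structure solves \eqref{eq:problem}.
\end{theorem}

\begin{IEEEproof}
For these costs
\[
f_1(X)+\lambda f_0(X)-\ell_\lambda(a,X)=
\begin{cases}
\pi_{1l}f_{1l}(X)&\text{if}~a=(1,l),\\
\lambda\pi_{0l}f_{0l}(X)&\text{if}~a=(0,l).
\end{cases}
\]
The two steps select the largest of these $L_0+L_1$ numbers. They thus form a $\lambda$-structure, and by Lemma~\ref{lem} it remains only to meet the level.

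The measure $\nu(dX)=g_0(X)dX$ has total mass $1-\alpha_{\min}>1-\alpha>0$, and $T=g_1/g_0$ is finite $\nu$-almost everywhere. Let $\lambda\ge0$ be the smallest number with $\nu(T\le\lambda)\ge1-\alpha$, so that $\nu(T<\lambda)\le1-\alpha$. Then
\[
1-\cC_0=\nu(T<\lambda)+(1-\gamma)\nu(T=\lambda)
\]
equals $1-\alpha$ for some $\gamma\in[0,1]$.
\end{IEEEproof}

For uniform priors, \eqref{eq:glr} compares $\max_lf_{1l}(X)/\max_lf_{0l}(X)$ with $\lambda L_1/L_0$, which is the usual GLR test.

\section{Optimum Scheme for General Costs}
We return to arbitrary priors and costs, and to the main theorem.

\begin{theorem}[{\cite[Theorem~2]{M}}]\label{th:gen}
Let $\cD^*$ consist of the test
\begin{equation}
\inf_U[\ccD_{01}(U,X)+\lambda\ccD_{00}(U,X)]\hyptest\inf_U[\ccD_{11}(U,X)+\lambda\ccD_{10}(U,X)]
\label{eq:test}
\end{equation}
followed, when $\bH_j$ is selected, by an estimate
\begin{equation}
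\hat{\theta}_j\in\arg\min_U[\ccD_{j1}(U,X)+\lambda\ccD_{j0}(U,X)],
\label{eq:est}
\end{equation}
where $\lambda>0$ and the randomization at ties are chosen so that $\cC_0(\cD^*)=\alpha$. Then $\cD^*$ solves \eqref{eq:problem}. Moreover, if $\cC_1(\cD^*)<\infty$, every solution meets the constraint with equality and obeys \eqref{eq:test}, \eqref{eq:est} almost everywhere, with the same $\lambda$.
\end{theorem}

\begin{IEEEproof}
A pair $(j,U)$ minimizes $\ell_\lambda(\cdot,X)$ exactly when $j$ corresponds to the smaller of the two infima and $U$ attains it. Thus \eqref{eq:test} and \eqref{eq:est} describe the $\lambda$-structures, and Lemma~\ref{lem} gives the first claim. For any other solution $\cD$, cancelling $\cC_1$ in \eqref{eq:compare} leaves $\alpha\le\cC_0(\cD)$. Hence the constraint and \eqref{eq:compare} are both equalities, and Remark~1 applies.
\end{IEEEproof}

\subsection{Selection of the Threshold}\label{sec:threshold}
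As in \cite{M}, Theorem~\ref{th:gen} presupposes a threshold that meets the level. We now construct one. Our first condition says that the formulas define a structure for each threshold and that the costs are finite.

\smallskip
\noindent(C1) For each $t>0$ there is a measurable choice $a_t(X)$ of a minimizer of $\ell_t(\cdot,X)$. The functions $r_0,r_1$ are finite, and some structure has both average costs finite.

\smallskip
\noindent The second is used only to ensure that the minimum in \eqref{eq:problem} is attained. We regard $\cA$ as a subset of a Euclidean space, padding the shorter parameter vector with zeros.

\smallskip
\noindent(C2) For each $X$, the points $a_t(X)$, $t>0$, lie in a compact subset of $\cA$ to which $r_0(\cdot,X)$ and $r_1(\cdot,X)$ have continuous restrictions.

\smallskip
\noindent We identify $a_t$ with the structure whose output is $a_t(X)$, and set
\[
F(t)=\cC_0(a_t),\qquad
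\alpha_{\min}=\int\inf_{a\in\cA}r_0(a,X)\,dX,\qquad
\alpha_{\max}=\sup_{t>0}F(t).
\]
Note that choosing between two structures by a biased coin gives another structure, whose costs are the corresponding weighted averages.

\begin{theorem}\label{th:exist}
Assume {\rm(C1)} and let $\alpha_{\min}<\alpha<\alpha_{\max}$. Then $\lambda=\inf\{t>0:F(t)\le\alpha\}$ is positive and finite, and every solution of \eqref{eq:problem} is a $\lambda$-structure with $\cC_0=\alpha$. If {\rm(C2)} also holds, a solution exists and can be realized by a coin toss between two nonrandomized $\lambda$-structures.
\end{theorem}

\begin{IEEEproof}
Fix $X$ and omit it from the notation. Since $a_s$ minimizes $\ell_s$ and $a_t$ minimizes $\ell_t=\ell_s-(s-t)r_0$, we have
\begin{equation}
0\le\ell_s(a_t)-\ell_s(a_s)\le(s-t)[r_0(a_t)-r_0(a_s)].
\label{eq:mono}
\end{equation}
Hence $r_0(a_t)$ is nonincreasing in $t$. So is $F$, which is finite by \eqref{eq:compare} and (C1). For every $a$ we have $r_0(a_t)\le r_0(a)+r_1(a)/t$. Therefore $r_0(a_t)\downarrow\inf_ar_0(a)$ as $t\to\infty$, and $F(t)\to\alpha_{\min}$ by dominated convergence. It follows that $0<\lambda<\infty$ and
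\begin{equation}
F(t)\le\alpha<F(s)\quad\text{for}~0<s<\lambda<t.
\label{eq:bracket}
\end{equation}

Write $\cL=\cC_1+\lambda\cC_0$. Integrating \eqref{eq:mono} with $s=\lambda$ shows that $\cL(a_t)\to\cL(a_\lambda)<\infty$ as $t\to\lambda$, because $F$ is bounded near $\lambda$. For $s<\lambda<t$, \eqref{eq:bracket} provides a coin toss $\cM$ between $a_s$ and $a_t$ with $\cC_0(\cM)=\alpha$. Any solution $\cD$ has $\cC_1(\cD)\le\cC_1(\cM)$, so
\[
\cL(a_\lambda)\le\cL(\cD)\le\cC_1(\cD)+\lambda\alpha\le\cL(\cM)\le\max\{\cL(a_s),\cL(a_t)\}.
\]
Letting $s,t\to\lambda$ forces equality in the first two inequalities. The first then shows, by Remark~1, that $\cD$ is a $\lambda$-structure, and the second that $\cC_0(\cD)=\alpha$.

Finally assume (C2), and let $a^\pm(X)$ be measurable cluster points\footnote{We recall the construction from \cite{KS}. Let $b_n(X)$ be measurable vectors, bounded in $n$ for each $X$, and let $c(X)$ be the lower limit of their first coordinates. Put $n_0=0$ and let $n_k(X)$ be the first index after $n_{k-1}(X)$ at which the first coordinate is within $1/k$ of $c(X)$. The vectors $b_{n_k(X)}(X)$ are measurable and their first coordinates converge. Repeating this for each remaining coordinate gives a convergent subsequence with a measurable limit.} of $a_t(X)$ along $t=\lambda(1\pm2^{-n})$, $n\ge1$. By continuity and \eqref{eq:mono} with $s=\lambda$, both minimize $\ell_\lambda$. By continuity and monotonicity, $r_0(a^\pm)$ are the limits of $r_0(a_t)$ along the two full sequences. These are dominated by $r_0(a_{\lambda/2})$, so \eqref{eq:bracket} yields $\cC_0(a^+)\le\alpha\le\cC_0(a^-)$. A suitable coin toss between $a^+$ and $a^-$ is thus a $\lambda$-structure of level $\alpha$, and it is optimum by Lemma~\ref{lem}.
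\end{IEEEproof}

\textit{Remark 2:} An expression for $\alpha_{\max}$ was left open in \cite[Remark~4]{M}. Under (C1) and (C2) it is
\begin{equation}
\alpha_{\max}=\int\min\{r_0(a,X):a~\text{minimizes}~r_1(\cdot,X)\}\,dX.
\label{eq:amax}
\end{equation}
Indeed, fix $X$ and let $b$ be a cluster point of $a_t$ as $t\downarrow0$. Passing to the limit in $\ell_t(a_t)\le\ell_t(a)$ shows that $b$ minimizes $r_1$. If $a$ also minimizes $r_1$, the same inequality gives $r_0(a_t)\le r_0(a)$. Thus $r_0(a_t)$ increases to $r_0(b)$, which equals the integrand, and monotone convergence proves \eqref{eq:amax}.

No larger level can be met with $\lambda>0$: since \eqref{eq:mono} holds for any choice of minimizers, every $\lambda$-structure has $\cC_0\le F(\lambda/2)\le\alpha_{\max}$. Note also that the limit $\lambda\to0$, associated in \cite{M} with $\alpha_{\min}$, in fact gives $\alpha_{\max}$.

\subsection{Discussion}
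Each of the two proofs in \cite{M} consists of two nested bounds and two analyses of equality, and ends with the unconstrained problem. The return to the constrained problem is referred to classical theory for the GLR test and is left implicit in general. Here the single comparison \eqref{eq:compare} does all of this for both theorems. No computation with $\delta_j$ or $q_j$ is needed, and ties require no separate treatment. Since $\cD^*$ is compared with an actual competitor, there is no lower bound whose attainment must be checked. The original argument was already short, and our gain over it lies in the removal of these steps and not in a new principle.

Conditions (C1) and (C2) play no part in that argument. They enter only in Theorem~\ref{th:exist}, which has no counterpart in \cite{M}. Under (C1) alone it shows that, for $\alpha_{\min}<\alpha<\alpha_{\max}$, the threshold required by Theorem~\ref{th:gen} exists whenever an optimum structure does.

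\section{Examples}
We first apply Theorem~\ref{th:exist} to the usual costs, and then show that two of its features cannot be dispensed with.

\subsection{MAP, MMSE and Median Costs}
In these three examples of \cite{M}, the costs $C_{01}$ and $C_{10}$ of a wrong decision do not depend on $U$. Whenever the ordinary Bayes estimators $\hat{\theta}_0(X),\hat{\theta}_1(X)$ exist, $a_t(X)$ can therefore be chosen from the two points $(0,\hat{\theta}_0(X))$ and $(1,\hat{\theta}_1(X))$, and (C2) is automatic.

For instance, take unrestricted estimates, priors with finite second moments, $C_{ii}(U,\theta_i)=\|U-\theta_i\|^2$, and cost $\|\theta_i\|^2$ for a wrong decision. Then $\hat{\theta}_i$ is the conditional mean, and the output $(i,\hat{\theta}_i)$ lowers $r_i$ by $\|\hat{\theta}_i\|^2f_i(X)$ relative to a wrong decision. If $\|\hat{\theta}_1\|^2f_1(X)>0$ almost everywhere, every minimizer of $r_1$ selects $\bH_1$. By \eqref{eq:amax}, a positive threshold then exists for all levels with
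\[
\Exp[\|\hat{\theta}_0-\theta_0\|^2\,|\,\bH_0]<\alpha<\Exp[\|\theta_0\|^2\,|\,\bH_0].
\]

\subsection{A Level That Cannot Be Met}
Let the two marginal pdfs coincide and let $\Theta_0=\Theta_1=\{0,1,2,\ldots\}$. Let the costs depend only on the estimate, with
\[
(C_{j0},C_{j1})=(0,2)~\text{for}~U=0,\qquad
(C_{j0},C_{j1})=\Big(1+\frac1n,\;1-\frac1n+\frac1{n^2}\Big)~\text{for}~U=n\ge1.
\]
Apart from the common pdf, $\ell_t$ equals $2$ at $U=0$ and $1+t+(t-1)/n+1/n^2$ at $U=n$. For $t\ge1$ it is minimized only at $U=0$. For $t<1$ its minimum is attained, and only at values $n\ge1$. Thus (C1) holds, $\alpha_{\min}=0$ and $\alpha_{\max}>1$, yet no $\lambda$-structure has $\cC_0\in(0,1]$. By Theorem~\ref{th:exist}, problem \eqref{eq:problem} has no solution at these levels, so (C2) cannot simply be dropped.

\subsection{Data-Dependent Randomization}
Let both parameters be uniform on $\{0,1\}$, let $f_0(\cdot|l)=f_1(\cdot|1-l)$ be the uniform pdf on $[l,l+1)$, and let $C_{ji}(U,\theta_i)=|j-\theta_i|$. On $[0,2)$ the pair $(r_0,r_1)$ equals $(0,\frac12)$ if $j=\lfloor X\rfloor$ and $(\frac12,0)$ otherwise. A $\lambda$-structure has $\cC_0=1$ for $\lambda<1$ and $\cC_0=0$ for $\lambda>1$. For $\lambda=1$ every $X$ is a tie, and any constant randomization probability $\gamma$ gives $\cC_0=\frac12$. The other levels in $(0,1)$ require $\gamma$ to depend on $X$, in contrast with Theorem~\ref{th:glr}. The coin toss of Theorem~\ref{th:exist} supplies this dependence.

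\section{Conclusion}
When the decision and the estimate are viewed as one output, the scheme of Moustakides minimizes $r_1+\lambda r_0$ at each data point, and its optimality follows by integrating this fact. The GLR test is the case in which the minimization picks the largest entry of a finite list. Comparing the minimizers for two thresholds also yields the threshold itself, the randomization it requires and the two ends of the range of admissible levels.

\begin{thebibliography}{12}
\bibitem{ME} D.~Middleton and R.~Esposito, ``Simultaneous optimum detection and estimation of signals in noise,'' \textit{IEEE Trans. Inf. Theory}, vol.~14, pp.~434--444, 1968.
\bibitem{BH} B.~Bayg\"un and A.~O.~Hero, ``Optimal simultaneous detection and estimation under a false alarm constraint,'' \textit{IEEE Trans. Inf. Theory}, vol.~41, pp.~688--703, 1995.
\bibitem{M} G.~V.~Moustakides, ``Finite sample size optimality of GLR tests,'' arXiv:0903.3795, 2009.
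\bibitem{MJTW} G.~V.~Moustakides, G.~H.~Jajamovich, A.~Tajer and X.~Wang, ``Joint detection and estimation: Optimum tests and applications,'' arXiv:1101.5084, 2011.
\bibitem{RZ} D.~Reinhard and A.~M.~Zoubir, ``(Sequential) joint detection and estimation: Classic results and new directions,'' arXiv:2608.26278, 2026.
\bibitem{NP} J.~Neyman and E.~S.~Pearson, ``On the problem of the most efficient tests of statistical hypotheses,'' \textit{Phil. Trans. Roy. Soc. London A}, vol.~231, pp.~289--337, 1933.
\bibitem{E} H.~Everett III, ``Generalized Lagrange multiplier method for solving problems of optimum allocation of resources,'' \textit{Oper. Res.}, vol.~11, pp.~399--417, 1963.
\bibitem{W} A.~Wald, \textit{Statistical Decision Functions}. New York: Wiley, 1950.
\bibitem{LR} E.~L.~Lehmann and J.~P.~Romano, \textit{Testing Statistical Hypotheses}, 3rd ed. New York: Springer, 2005.
\bibitem{CHT} E.~Chzhen, M.~Hebiri and G.~Taturyan, ``Randomized multi-class classification under system constraints: A unified approach via post-processing,'' arXiv:2512.14246, 2025.
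\bibitem{BR} F.~J.~Beutler and K.~W.~Ross, ``Optimal policies for controlled Markov chains with a constraint,'' \textit{J. Math. Anal. Appl.}, vol.~112, pp.~236--252, 1985.
\bibitem{KS} Yu.~Kabanov and C.~Stricker, ``A teacher's note on no-arbitrage criteria,'' in \textit{S\'eminaire de Probabilit\'es XXXV}, Lecture Notes in Math., vol.~1755. Berlin: Springer, 2001, pp.~149--152.
\end{thebibliography}

\end{document}
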